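# On the Centroid Budget of Asynchronous Federated Learning: Tight Bounds for Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Centroid-based federated learning clusters the $d$ weights of a model to $K$ values after every local update. We determine how large $K$ must be for this loop to match the best model with $k$ centroids, where $4\le k\le K\le d/2$. We study the loop of PushCen-ADFL with its step-size range, exact gradients and no pruning mask, on smooth strongly convex losses with condition number $\kappa$. With exact $k$-means clustering, the threshold is
$$K\asymp k\,\min\{\kappa^3,\ \kappa\,(1+\ln(d/K))^{2/3}\}.$$
Below it, identical clients started at zero can fail on every graph and schedule, even when the global minimizer itself has only $k$ centroids. Above it, under bounded staleness, the best iterate matches every $k$-centroid model at a linear rate, up to a heterogeneity term. We also construct an encoder that needs only $O(k\kappa)$ centroids in every dimension, and prove this order optimal among deterministic memoryless encoders.

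## 1 Introduction

In decentralized federated learning, clients train a common model by exchanging parameters with their neighbors. Weight clustering shortens these messages. A layer is sent as a table of $K$ scalars and an index of about $\log_2K$ bits per weight.

Bai, Dong and Qin [1] build PushCen-ADFL around this representation. A client averages buffered models, trains with a centroid regularizer, and clusters the result again. Their stationarity bound charges for compression through an additive term in the largest clustering error.

However, this error does not tell us how to choose $K$, for three reasons. First, clustering can undo an entire gradient step, so that the error is small precisely while training is stalled. Second, the set of $K$-centroid models is nonconvex, and being able to represent the minimizer does not imply reaching it. Third, the codebook is learned, so extra centroids may go to weights that already have zero gradient. This leads to the following question:

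*How many centroids does a loop of training and clustering need in order to match the best $k$-centroid model, and is $k$-means the right way to choose them?*

We answer it up to absolute constants for smooth strongly convex losses, in the model of Section 3. Our contributions are as follows.

- **A lower bound for $k$-means.** Below the threshold in the abstract, we construct quadratics whose $k$-centroid minimizer is never approached from zero. There is such an instance for every step size, number of local steps and regularization weight allowed in [1].
- **A matching upper bound.** Above the threshold, one unregularized local step per activation suffices, under bounded staleness and up to a heterogeneity term.
- **An optimal memoryless encoder.** Rounding toward a coarse codebook reduces the budget to $O(k\kappa)$. No deterministic memoryless encoder achieves a smaller order for worst-case initialization.
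- **A limit on the existing analysis.** The construction also shows that the stationarity bound of [1] cannot hold with constants independent of the step size (Section 5).

## 2 Related Work

### 2.1 Compressed Decentralized Learning

Sharing weights through $k$-means is a standard compression method [4]. Li et al. [8] showed that training with rounded weights stalls at small step sizes, for a fixed grid. Koloskova, Stich and Jaggi [7] obtain exact convergence by compressing differences and keeping full-precision auxiliary states. These results do not determine the size of a learned codebook that is applied to the model itself.

### 2.2 Optimization under Structural Constraints

Roulet et al. [10] analyze projected gradient descent with scalar $k$-means. They prove recovery for least squares when the design is nearly isometric on clustered vectors, which does not cover general condition numbers.

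For *sparsity* constraints, Jain, Tewari and Kar [6] showed that hard thresholding succeeds after enlarging the support by a factor $O(\kappa^2)$. The closest work to ours is that of Liu and Barber [9]. They introduce relative concavity, prove that $\kappa^2$ is tight, and show that thresholding with shrinkage attains the optimal factor $\Theta(\kappa)$. Axiotis and Sviridenko [2] also obtain $O(\kappa)$, by adaptive regularization.

We take from [9] the definition of relative concavity, its link to convergence and fixed points, and the idea that shrinkage helps. Our geometrically spaced clusters resemble examples for the $k$-means cost function [3], and refining a coarse clustering by grids is familiar from coresets [5]. To our knowledge, the relative concavity of $k$-means had not been determined. Its worst-case overhead turns out to be cubic rather than quadratic.

## 3 Problem Formulation

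There are $N$ clients with losses $f_i:\mathbb R^d\to\mathbb R$, and $F=\frac1N\sum_if_i$. As in [1], one centroid is fixed at zero:
$$\mathcal Q_K=\{x\in\mathbb R^d:\ x\text{ has at most }K-1\text{ distinct nonzero entries}\}.$$
The *codebook* of $x$ is the set of its entries together with $0$. Its *table* is the codebook, padded with zeros to length $K$ and sorted. Each weight is indexed by the first table entry equal to it.

An *encoder* is a map $\Psi:\mathbb R^d\to\mathcal Q_K$ that fixes every point of $\mathcal Q_K$. It is thus deterministic and memoryless. The *$k$-means encoder* $P_K$ returns a nearest point of $\mathcal Q_K$, with any rule for ties.

Each client holds a model and a dictionary, which starts as the table of its initial model. At activation $t=1,2,\dots$, some client $i$ proceeds as follows.

1. It forms a convex combination $w$ of its own model and buffered models. It updates its dictionary $G$ from the buffered tables with the same weights.
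2. It sets $w_0=\Psi(w)$ and obtains the anchor $\tilde w$ by looking up the indices of $w_0$ in $G$.
3. For $0\le e<E$, it sets $w_{e+1}=w_e-\eta\nabla f_i(w_e)-2\eta\lambda(w_e-\tilde w)$.
4. It stores and sends $x^t=\Psi(w_E)$.

The weights in step 1 are arbitrary, which covers push-sum with or without discarded messages. This is the loop in the pseudocode of [1] for one layer, with exact gradients, no mask, and $\Psi$ in place of Lloyd iterations. Section 5 treats Lloyd iterations, the mask and full-precision local copies.

Throughout, $4\le k\le K\le d/2$. The goal is to reach the loss $\min_{y\in\mathcal Q_k}F(y)$.

## 4 Centroid Budgets for Asynchronous Decentralized Learning

### 4.1 Overview

Put
$$a=\frac Kk,\qquad \Lambda=1+\ln\frac dK,\qquad \kappa_*=\max\Big\{a^{1/3},\ \frac a{\Lambda^{2/3}}\Big\}.$$
Then
$$1\le\kappa_*\le a,\qquad k\kappa_*^3=K\max\{1,a/\Lambda\}^2.\tag{1}$$
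We show that $k$-means tolerates condition numbers up to order $\kappa_*$, while the best encoder tolerates order $a$. Table 1 restates this as a budget. The cubic regime occurs when $\Lambda\gtrsim\kappa^3$. In smaller dimensions, $k$-means loses a factor of order $\Lambda^{2/3}$.

*Table 1: Order of the required overhead $K/k$.*

| Constraint | Euclidean projection | Best deterministic memoryless map |
|---|---|---|
| $K$ nonzero weights [9] | $\kappa^2$ | $\kappa$ |
| $K$ centroids (this paper) | $\min\{\kappa^3,\kappa\Lambda^{2/3}\}$ | $\kappa$ |

The hard instance combines two structures. *Combs* of evenly spaced clusters carry a gradient that clustering erases. *Ladders* of geometrically spaced clusters use up the remaining centroids, although a single value approximates each ladder cheaply.

### 4.2 The Shrinking Encoder

The encoder below starts from a $k$-centroid approximation and moves each weight only part of the way to its true value. Reversing this shrinkage leads away from the best $k$-centroid approximation. This offsets what any other $k$-centroid vector can gain by aligning with the rounding error.

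**Algorithm 1: the encoder $S_K$.** Assume $n=\lfloor K/(1028k)\rfloor\ge1$. Given $z$, return $z$ if $z\in\mathcal Q_K$. Otherwise:

1. Compute $\hat z=P_k(z)$ and $t_i=|z_i-\hat z_i|$. Partition the coordinates with $t_i>0$ into at most $2k$ *groups*, according to $\hat z_i$ and the sign of $z_i-\hat z_i$.
2. In each group, let $T_j$ ($j\ge0$) be the $4^j$-th largest $t_i$, or $0$ if there is none. Give the *band* $[T_{j+1},T_j]$ the weight $W_j=2^j(T_j-T_{j+1})$.
3. Over all bands of all groups, select the $1026kn$ largest quotients $W_j/1,W_j/2,\dots$ (Jefferson apportionment). Let $s>0$ be the smallest selected quotient and $m_j$ the number selected from band $j$. Then
$$m_js\le W_j\le(m_j+1)s.\tag{2}$$
4. Put $h_j=(T_j-T_{j+1})/(m_j+1)$. Place marks of value $h_j$ at $T_{j+1}+h_j,\dots,T_{j+1}+m_jh_j$. In each group, let $\psi_1(t)$ be the total value of the marks in $[0,t]$.
5. In each group, put $\omega=T_0/n$ and $\psi_2(t)=\omega\max\{\lfloor t/\omega\rfloor-1,0\}$.
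6. Return $x_i=\hat z_i+\operatorname{sign}(z_i-\hat z_i)\max\{\psi_1(t_i),\psi_2(t_i)\}$, with $x_i=\hat z_i$ if $t_i=0$.

The output has at most $(k-1)+1026kn+2k(n-1)\le K-1$ nonzero values. The algorithm runs in polynomial time, since scalar $k$-means is solvable by dynamic programming.

### 4.3 Convergence Analysis

#### 4.3.1 Assumptions

**Assumption 1: Curvature.** $F$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$.

**Assumption 2: Heterogeneity.** $\|\nabla f_i(w)-\nabla F(w)\|\le\zeta$ for all $i$ and $w$.

**Assumption 3: Staleness.** Every model aggregated at activation $t$, including the client's own, was produced at activation $t-\tau$ or later. Initial models count as produced at activation $0$.

We call $(\eta,E,\lambda)$ *admissible* if $\lambda\ge0$ and $0<\eta\le\min\{1/(8LE),1/(4\lambda)\}$. This is the range used in [1].

#### 4.3.2 Relative concavity

Following [9], let $\gamma(\Psi)$ be the least $\gamma\in[0,\infty]$ such that
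$$\langle y-\Psi(z),\,z-\Psi(z)\rangle\le\gamma\,\|y-\Psi(z)\|^2\qquad\text{for all }z\in\mathbb R^d,\ y\in\mathcal Q_k.$$

#### 4.3.3 Main theorems

**Theorem 1 (Relative concavity).** The $k$-means encoder satisfies
$$\frac1{6000\,\kappa_*}\le\gamma(P_K)\le\frac{32}{\kappa_*}.$$
Every encoder satisfies $\gamma(\Psi)\ge1/(26a)$. If $a\ge1028$, then $\gamma(S_K)\le1/\lfloor a/1028\rfloor$.

**Theorem 2 (Lower bounds).** Fix $\mu$, $L$ and admissible parameters. In each case below there is a quadratic $F$ satisfying Assumption 1 for which the conclusion holds with $f_1=\dots=f_N=F$, on every graph and schedule.

- **(a)** Let $\Psi=P_K$ and $\kappa\ge16000\,\kappa_*$. The global minimizer $y$ of $F$ lies in $\mathcal Q_k$. If all clients start at $0$, the convex hull of all their models has positive distance from $y$.
- **(b)** Let $\Psi$ be any encoder and $\kappa\ge2a$. There are $x\in\mathcal Q_K$ and $y\in\mathcal Q_k$ with $F(y)<F(x)$ such that clients started at $x$ stay there.

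**Theorem 3 (Matching convergence).** Suppose Assumptions 1–3 hold, and either $\Psi=P_K$ with $\kappa\le\kappa_*/2048$, or $\Psi=S_K$ with $\kappa\le a/70000$. Take $E=1$, $\lambda=0$ and $\eta=1/(8L)$. Let $y\in\mathcal Q_k$, and let $R$ be the largest distance from an initial model to $y$. Then
$$\min_{1\le t\le T}F(x^t)\le F(y)+\frac{2\zeta^2}{\mu}+4LR^2\exp\Big(-\frac T{32\kappa\tau}\Big).$$
If $\zeta=0$ and $y$ is the global minimizer, then $\|x^t-y\|^2\le R^2\exp(-t/(32\kappa\tau))$ for every $t$.

## 5 Variants of the Protocol

PushCen-ADFL approximates $P_K$ by warm-started Lloyd iterations and masks zero weights. Its appendix also lets senders keep full-precision models. The obstruction persists under these choices, from a suitable initial model.

**Proposition 4 (Variants).** Let $\kappa\ge16000\,\kappa_*$ and fix admissible parameters. There is $x\in\mathcal Q_K$ with the following properties, for identical clients started at $x$.

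- **(a)** On the loss of Theorem 2(a), all models stay at $x\ne y$ if $P_K$ is replaced by Lloyd iterations started from the dictionary. This holds with or without the mask.
- **(b)** Suppose clients start from $w_0=w$, store $w_E$, and cluster only to form anchors and messages. Suppose a client's own aggregation weight is at most $1-\eta LE$, except possibly at its first activation. Then there is a quadratic satisfying Assumption 1, with minimum $0$, on which every model and message has more than $49$ times the loss of a fixed point of $\mathcal Q_k$.

**Consequence for [1].** Without noise or heterogeneity, the bound of [1] on the average squared gradient norm tends to $O(\eta^2+\varepsilon_c^2)$ as $T\to\infty$. Here $\varepsilon_c$ bounds the clustering error of transmitted models.

Apply (b) to two clients that alternate, with $E=1$ and $\lambda=0$. Their push-sum shares stay in $[1/2,1]$, so each own weight after the first activation is at most $2/3$. By (10) below, all models have the form $x+br$ with $0\le b\le3\eta L$, for a fixed $r\ne0$, and all messages equal $x$. Hence $\varepsilon_c=O(\eta)$.

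Yet $\|\nabla F\|\ge(L-\mu)\|r\|$ on this whole segment, which contains the averaged model of [1]. The bounded-gradient assumption of [1] can be met by making $F$ grow linearly far from $x$. So that bound cannot hold with constants independent of $\eta$.

## 6 Conclusion

For smooth strongly convex losses, we determined the centroid budget of iterated $k$-means and of the best deterministic memoryless encoder. Minimizing distortion at every step costs a factor of order $\min\{\kappa^2,\Lambda^{2/3}\}$ in centroids. The bounds are worst-case and their constants are large, so they do not predict accuracy at small budgets such as $K=32$. Theorem 2(b) does not cover randomized encoders or encoders with memory.

## A Appendix Overview

- **Upper bound for $k$-means.** Lemmas 1–3 compare the residual with the gain from splitting one cluster.
- **Lower bound for $k$-means.** Lemmas 4 and 5 build the hard instance.
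- **General encoders.** Lemma 6 gives the universal lower bound, and Lemma 7 analyzes Algorithm 1.

Appendix C derives the theorems and Proposition 4.

## B Detailed Analysis of Centroid Encoders

### B.1 Notation

For a codeword $c$ of $x$, let $C_c=\{i:x_i=c\}$ be its cluster and $n_c=|C_c|$. Let $\Delta_c$ be the distance from $c$ to the nearest other codeword. For $y\in\mathcal Q_k$, let $q$ round a real number to the nearest codeword of $y$, with ties rounded down. Then $q$ is nondecreasing and $q(0)=0$.

In Lemmas 1–3, $x=P_K(z)$, $r=z-x\ne0$, and
$$g=\max_c\ \max_{\emptyset\ne S\subseteq C_c}\frac{(\sum_{i\in S}r_i)^2}{|S|}>0.$$

### B.2 Key Lemmas

**Lemma 1 (Optimality conditions).** Each $x_i$ is a nearest codeword to $z_i$, and $r$ sums to zero on every nonzero cluster. There are exactly $K-1$ nonzero codewords, and all but at most one satisfy $n_c\Delta_c^2\ge g$.

*Proof.* If one of the first three claims failed, we could reduce the error by reassigning a coordinate, moving a centroid to its cluster mean, or adding a centroid.

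Let $S\subseteq C_{c^*}$ attain $g$, and let $c\notin\{0,c^*\}$. Moving all of $C_c$ to the nearest other codeword raises the squared error by $n_c\Delta_c^2$. Giving $S$ its own mean as a centroid lowers it by $g$. The result lies in $\mathcal Q_K$, so $n_c\Delta_c^2\ge g$. ∎

**Lemma 2 (Correlation with the residual).** For $y\in\mathcal Q_k$ and $0<\varepsilon<1$,
$$\langle y-x,r\rangle\le\varepsilon\|y-x\|^2+2kg/\varepsilon^2.$$

*Proof.* **Step 1: decomposing over the gaps of $y$.** Let $v_1<v_2<\cdots$ be the codewords of $y$ and $\delta_j=v_{j+1}-v_j$. Say that a codeword $c$ of $x$ is *left* of gap $j$ if $q(c)\le v_j$. In that case put
$$S_{cj}=\{i\in C_c:y_i\ge v_{j+1}\},\qquad D_{cj}=v_{j+1}-c,\qquad\rho_{cj}=\sum_{i\in S_{cj}}r_i.$$
Otherwise put $S_{cj}=\{i\in C_c:y_i\le v_j\}$, $D_{cj}=c-v_j$ and $\rho_{cj}=-\sum_{i\in S_{cj}}r_i$. In both cases $D_{cj}\ge\delta_j/2$.

The vector $q(x)-x$ is constant on clusters and vanishes on $C_0$. By Lemma 1,
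$$\langle y-x,r\rangle=\langle y-q(x),r\rangle=\sum_{c,j}\delta_j\rho_{cj}.$$
For $i\in S_{cj}$ we have $D_{cj}\le|y_i-c|$. Also $\sum_{j:\,i\in S_{cj}}\delta_j=|y_i-q(c)|\le2|y_i-c|$. Hence $\sum_{c,j}\delta_jD_{cj}|S_{cj}|\le2\|y-x\|^2$, and
$$\langle y-x,r\rangle-\varepsilon\|y-x\|^2\le\sum_{c,j}\delta_j\Big(\rho_{cj}-\frac\varepsilon2D_{cj}|S_{cj}|\Big).\tag{3}$$

**Step 2: summing the positive terms.** Since $\rho_{cj}\le\sqrt{g|S_{cj}|}$, each term of (3) is at most $g\delta_j/(2\varepsilon D_{cj})$.

Suppose $c<c'$ are both left of gap $j$ and have positive terms. By Lemma 1, $r_i\le(c'-c)/2$ on $C_c$. Positivity for $c$ therefore forces $c'-c>\varepsilon D_{cj}$, that is, $D_{c'j}<(1-\varepsilon)D_{cj}$.

Among the positive terms on the left, the ratios $\delta_j/D_{cj}$ are thus at most $2$ and decay geometrically away from the gap. They sum to at most $2/\varepsilon$, so these terms contribute at most $g/\varepsilon^2$. The right side is symmetric, and there are fewer than $k$ gaps. ∎

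**Lemma 3 (Distance to $\mathcal Q_k$).** If $K\ge6k$, then $\|y-x\|^2\ge gk\kappa_*^3/48^2$ for every $y\in\mathcal Q_k$.

*Proof.* Write $\|y-x\|^2=\Gamma gK$ and $t_c=|c-q(c)|$, so that $\sum_cn_ct_c^2\le\Gamma gK$. Consider only the nonzero codewords with $n_c\Delta_c^2\ge g$, of which there are at least $K-2$. Sort them into at most $2k$ classes, according to $q(c)$ and whether $c\ge q(c)$. Within a class, $|t_c-t_{c'}|=|c-c'|$.

**Step 1: a dimension-free bound.** Except for the member with the smallest $t_c$, each member of a class has $\Delta_c\le t_c$, and hence $n_ct_c^2\ge g$. Therefore $\Gamma\ge(K-2-2k)/K\ge1/2$.

**Step 2: counting scales.** Put $B=2\sqrt\Gamma>1$ and $h=\sqrt{gK/(4d)}$. Call $c$ *typical* if $n_ct_c^2\le B^2g$ and $n_c\le4d/K$. Each condition fails for at most $K/4$ codewords, so at least $K/2-2\ge K/4$ are typical. A typical $c$ satisfies
$$\Delta_c\ge\sqrt{g/n_c}\ge\max\{t_c/B,\,h\}\ge\frac{t_c+Bh}{2B},\qquad t_c\le B\sqrt g=2Bh\sqrt{d/K}.$$
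Within a class, the numbers $\ln(t_c+Bh)$ for typical $c$ are therefore at least $1/(2B)$ apart. They lie in an interval of length $\ln(1+2\sqrt{d/K})\le\Lambda$, where we used $d\ge2K$. Each class thus has at most $1+2B\Lambda\le6\sqrt\Gamma\Lambda$ typical members. This gives $K/4\le12k\sqrt\Gamma\Lambda$.

Together, the two steps yield $\Gamma\ge\max\{1,a/\Lambda\}^2/48^2$. Now apply (1). ∎

**Lemma 4 (Rigid clusterings).** Let $x$ have exactly $K-1$ nonzero codewords, each with $\Delta_c\ge n_c^{-1/2}$. Let $r$ vanish on $C_0$. On every other cluster $C_c$, let $r$ sum to zero and satisfy $|r_i|\le n_c^{-1/2}/10$. Then $x$ is the unique nearest point of $\mathcal Q_K$ to $x+r$.

*Proof.* Put $h_c=n_c^{-1/2}$ for $c\ne0$. The $K-1$ intervals $I_c=(c-h_c/2,c+h_c/2)$ are disjoint and miss $0$. Let $x'$ be a nearest point, so that it assigns each coordinate to a nearest codeword. We compare its squared error on $C_c$ with that of $x$, which is at most $0.01$.

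- If $I_c$ contains no codeword of $x'$, every coordinate has error at least $0.4h_c$. The excess is at least $0.15$.
- If $I_c$ contains two or more codewords, the excess is at least $-0.01$.
- If $I_c$ contains exactly one codeword $c'$ and $|c'-c|>h_c/5$, every error exceeds $h_c/10$. The excess is positive.
- If $I_c$ contains exactly one codeword $c'$ and $|c'-c|\le h_c/5$, all of $C_c$ is assigned to $c'$. The excess is $n_c(c'-c)^2$.

The excess on $C_0$ is nonnegative. Since $x'$ has at most $K-1$ nonzero codewords, the first case occurs at least as often as the second. The total excess is therefore positive unless $x'=x$. ∎

**Lemma 5 (Combs and ladders).** Let $A=2000\kappa_*$. There are pairwise orthogonal vectors $\beta,o,r$, with $\beta,r\ne0$, such that:

1. $x=\beta+o$ is nonnegative, $(x,r)$ satisfies the hypotheses of Lemma 4, and $\beta,o,r$ vanish on $C_0$;
2. every linear combination of $\beta$ and $r$ lies in $\mathcal Q_k$;
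3. $\|o\|\le\min\{A\|r\|,\|\beta\|\}$.

*Proof.* **Step 1: parameters.** Put
$$p=\lfloor(k-1)/3\rfloor,\quad m=\lceil\kappa_*\rceil,\quad\ell=1+\lfloor\log_4(d/K)\rfloor,\quad b=\lceil K/(p\ell)\rceil.$$
Then $p\ge k/6$, $m\le2\kappa_*\le2a$ and $\ell\ge\Lambda/3$. Hence $pm<2K/3$ and $b\le19\max\{1,a/\Lambda\}$.

**Step 2: construction.** A *comb* consists of $m$ clusters of size $2$ at positions $1,\dots,m$. On the two coordinates of each cluster, $r$ equals $1/15$ and $-1/15$.

A *ladder* has $b$ clusters of size $4^j$ for each $0\le j<\ell$, at positions
$$(b+1)2^{-j},\ (b+2)2^{-j},\ \dots,\ 2b\,2^{-j}.$$
On ladders, $r=0$. Within both structures, a cluster of size $n_c$ is at least $n_c^{-1/2}$ from every other cluster.

Take $p$ combs and $p$ ladders. The ladders have $pb\ell\ge K$ clusters, and we keep exactly $K-1-pm$ of them. Every cluster has size at most $d/K$, so at most $d$ coordinates are used. Set the rest to zero. Translate the structures along the positive axis, far from each other and from $0$. This defines $x$.

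**Step 3: verification.** On each structure let $\beta$ equal the mean of $x$ over that structure. Set $\beta=0$ elsewhere and $o=x-\beta$.

The vector $o$ sums to zero on each structure, where $\beta$ is constant. The vector $r$ sums to zero on each cluster, where $\beta$ and $o$ are constant. This gives orthogonality, and item 1 follows because $1/15<2^{-1/2}/10$.

A combination of $\beta$ and $r$ takes at most two values per comb and one per ladder. Since $3p\le k-1$, item 2 holds.

A comb contributes at most $m^3/6$ to $\|o\|^2$. The sum of squares of a ladder about its mean is at most that about its origin, which is at most $4b^2$ per cluster. By (1),
$$\|o\|^2\le pm^3/6+4b^2K\le pm^3/6+1444\,k\kappa_*^3\le8665\,pm^3.$$
Since $\|r\|^2=2pm/225$, we get $\|o\|\le1000m\|r\|\le A\|r\|$. Translation leaves $o$ unchanged, so we can also ensure $\|\beta\|\ge\|o\|$. ∎

**Lemma 6 (Arbitrary encoders).** For every encoder $\Psi$ there are $z$ and $y\in\mathcal Q_k$ such that $r=z-\Psi(z)$ and $v=y-\Psi(z)$ satisfy $0<\|v\|^2\le26a\langle v,r\rangle$.

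*Proof.* The intervals $[j+\frac14,j+\frac34)$ for $0\le j\le k-2$ have total length $(k-1)/2$. Place $z_1,\dots,z_{2K}$ in them at mutual distances at least $\delta=(k-1)/(4K)$. For $i\le2K$, put $y_i=\lceil z_i\rceil$ if $r_i\ge0$ and $y_i=\lfloor z_i\rfloor$ otherwise. For $i>2K$, take $z_i=y_i=0$. Then $y\in\mathcal Q_k$.

If $j$ of the first $2K$ coordinates share a value of $\Psi(z)$, their absolute errors sum to at least $(j-1)\delta$. There are at most $K$ values, so $\sum_{i\le2K}|r_i|\ge K\delta$. Therefore
$$\langle y-z,r\rangle\ge\frac{k-1}{16},\qquad\|y-z\|^2\le\frac{9K}8\le24a\langle y-z,r\rangle.$$
Since $v=(y-z)+r$, we have $\langle v,r\rangle>0$ and
$$\|v\|^2\le(24a+2)\langle y-z,r\rangle+\|r\|^2\le26a\langle v,r\rangle.\qquad∎$$

**Lemma 7 (The shrinking encoder).** Algorithm 1 satisfies $\gamma(S_K)\le1/n$.

*Proof.* We may assume $z\notin\mathcal Q_K$. Let $x=S_K(z)$ and $r=z-x$.

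**Step 1: size of the residual.** Fix a group. Its bands tile $[0,T_0]$. Band $j$ contributes between $0$ and $h_j$ to $t-\psi_1(t)$. It contributes $0$ if $t\le T_{j+1}$ and exactly $h_j$ if $t\ge T_j$. Also,
$$\min\{t,\omega\}\le t-\psi_2(t)\le2\omega.\tag{4}$$
Hence $x_i$ lies between $\hat z_i$ and $z_i$, and $|r_i|=\min\{t_i-\psi_1(t_i),\,t_i-\psi_2(t_i)\}$.

By (2), $h_j\le s2^{-j}$. The $p$-th largest $t_i$ can exceed $T_{j+1}$ only if $4^{j+1}>p$. Its residual is thus at most $\sum_{j:\,4^{j+1}>p}s2^{-j}\le4s/\sqrt p$. For every subset $S$ of a group, this gives
$$\sum_{i\in S}|r_i|\le8s\sqrt{|S|}.\tag{5}$$

**Step 2: gain from shrinkage.** Call band $j$ *fine* if $h_j\le\omega$. If $j$ is fine and $t_i\ge T_j$, then $|r_i|\ge h_j$ by Step 1. Since $|x_i-\hat z_i|\ge\psi_1(t_i)$,
$$(x_i-\hat z_i)r_i\ge\sum_{j\text{ fine}:\ T_j\le t_i}m_jh_j^2.$$
If $m_j\ge1$, then at least $4^j$ coordinates have $t_i\ge T_j$, and (2) gives $2^jh_j\ge s/2$. Each mark in a fine band therefore contributes at least $s^2/4$ to $\langle x-\hat z,r\rangle$.

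The other bands hold at most $T_0/\omega=n$ marks per group. So at least $1024kn$ marks lie in fine bands, and
$$\langle x-\hat z,r\rangle\ge256\,kns^2.\tag{6}$$

**Step 3: structure of a competitor.** Suppose some $y\in\mathcal Q_k$ satisfies $\langle y-x,r\rangle>\|y-x\|^2/n$. With $u=x+nr/2$, this says $\|y-u\|<\|x-u\|$. Replacing $y$ by $q(u)$ preserves the inequality, so we may assume $y=q(u)$.

The codewords of $\hat z$ cut the line into at most $k+1$ closed intervals. On a group, $u_i$ lies on the same side of $\hat z_i$ as $z_i$, and (4) gives $|u_i-\hat z_i|\le T_0+n\omega=2T_0$. The next codeword on that side, if there is one, is at least $2T_0$ away, because $\hat z$ uses nearest codewords. So the values $u_i$ of a group lie in one interval, and each interval serves at most two groups.

The monotone map $q$ has at most $k-1$ jumps. There are thus at most $2k$ pairs consisting of an interval and a value of $q$ on it. The groups therefore split into at most $4k$ sets on which $y-\hat z$ is constant. Outside the groups, $r=0$. By (5) and Cauchy–Schwarz,
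$$\langle y-\hat z,r\rangle\le16s\sqrt k\,\|y-\hat z\|.\tag{7}$$

**Step 4: contradiction.** Expanding $\|z-\hat z\|^2\le\|z-y\|^2$ gives
$$\|x-\hat z\|^2+2\langle x-\hat z,r\rangle\le\|y-x\|^2-2\langle y-x,r\rangle.$$
Both inner products are nonnegative, so $\|x-\hat z\|\le\|y-x\|$ and $\|y-\hat z\|\le2\|y-x\|$. Subtracting (6) from (7),
$$\langle y-x,r\rangle\le32s\sqrt k\,\|y-x\|-256\,kns^2\le\|y-x\|^2/n.$$
This contradicts the choice of $y$. ∎

## C Main Theorems and Proofs

### C.1 Proof of Theorem 1

**Step 1: upper bound for $P_K$.** The inequality $\|z-P_K(z)\|\le\|z-y\|$ gives $\gamma(P_K)\le1/2$, which suffices if $\kappa_*\le64$. Otherwise $K>64k$ by (1). Lemmas 2 and 3 with $\varepsilon=20/\kappa_*$ then give
$$\gamma(P_K)\le\varepsilon+\frac{2\cdot48^2}{\varepsilon^2\kappa_*^3}\le\frac{32}{\kappa_*}.$$

**Step 2: lower bound for $P_K$.** Take the vectors of Lemma 5. Put $y=(1+\|o\|^2/\|\beta\|^2)\beta+Ar\in\mathcal Q_k$ and $v=y-x$. Orthogonality gives
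$$\langle v,x\rangle=0,\qquad\langle v,r\rangle=A\|r\|^2,\qquad\|v\|^2=\frac{\|o\|^4}{\|\beta\|^2}+\|o\|^2+A^2\|r\|^2\le3A^2\|r\|^2.\tag{8}$$
By Lemma 4, $P_K(x+r)=x$, so $\gamma(P_K)\ge1/(3A)$.

The remaining claims are Lemmas 6 and 7. ∎

### C.2 Proof of Theorem 2

Define
$$\varphi(h)=\eta h\sum_{e=0}^{E-1}(1-\eta h-2\eta\lambda)^e.$$
Admissibility makes $\varphi$ positive on $[\mu,L]$ and gives
$$\frac{1-\eta L-2\eta\lambda}{1-\eta\mu-2\eta\lambda}\ge1-2\eta L\ge1-\frac1{4E}.$$
Therefore
$$\varphi(\mu)\le\frac{4\varphi(L)}{3\kappa},\qquad\varphi(\mu)\le\eta\mu E\le\frac1{8\kappa}.\tag{9}$$

**Step 1: the loss for (a).** Take $x,r,y,v$ as in (8), and put $\nu=1/(6A)$ and $u=r-\nu v$. Then
$$u\perp x,\qquad\langle u,v\rangle\ge\tfrac A2\|r\|^2,\qquad\langle u,v-r\rangle\ge(\tfrac A2-1)\|r\|^2\ge0.$$
Define
$$M=\nu I+\frac{uu^\top}{\langle u,v\rangle}+(1-\nu)\frac{xx^\top}{\|x\|^2}.$$
Then $Mx=x$ and $Mv=r$. Since $v-r=(1-\nu)v-u$, we have $\|u\|^2\le(1-\nu)\langle u,v\rangle$. So the spectrum of $M$ lies in $[\nu,1]$.

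As $\kappa\ge8A$, (9) gives $\varphi(\mu)\le\nu\varphi(L)$. For each eigenvalue $\xi$ of $M$, continuity yields $h\in[\mu,L]$ with $\varphi(h)=\xi\varphi(L)$. We take $h=L$ for $\xi=1$. Replacing each $\xi$ by its $h$ gives a symmetric matrix $H$ with
$$\varphi(H)=\varphi(L)M,\qquad Hx=Lx.$$
Let $F(w)=\frac12(w-y)^\top H(w-y)$.

**Step 2: an invariant segment.** We claim that every model is a multiple of $x$, and every dictionary a multiple of the table of $x$, with coefficients in $[0,1]$. This holds initially and is preserved by aggregation.

At an activation we therefore have $w_0=sx$ and $\tilde w=s'x$ with $s,s'\in[0,1]$. (If $s=0$, the anchor is $0$, because the table of the nonnegative vector $x$ begins with $0$.) Since $y=x+v$, the local steps give
$$w_E=\alpha_Ex+\varphi(H)v=\alpha_Ex+\varphi(L)r,$$
where $\alpha_0=s$ and $\alpha_{e+1}=(1-\eta L-2\eta\lambda)\alpha_e+\eta L+2\eta\lambda s'$. This recursion implies $\varphi(L)\le\alpha_E\le1$.

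Thus $w_E=\alpha_E(x+tr)$ with $0<t\le1$. Lemma 4 applies to $(x,tr)$, and $\mathcal Q_K$ is a cone, so $P_K(w_E)=\alpha_Ex$. This proves the claim. Finally, $v\perp x$ gives $\|sx-y\|\ge\|v\|>0$ for every $s$.

**Step 3: part (b).** Take $z,y,r,v$ from Lemma 6 and $x=\Psi(z)$. Let $H$ have eigenvalue $\mu$ on $v$ and $L$ on $v^\perp$. Let $F$ be the quadratic with Hessian $H$ and minimizer $x+\varphi(H)^{-1}r$.

From $w_0=\tilde w=x$, the local steps end at $x+r=z$, which is encoded as $x$. So no client moves. By (9) and Lemma 6,
$$F(y)-F(x)=\frac\mu2\|v\|^2-\frac\mu{\varphi(\mu)}\langle v,r\rangle\le\mu(13a-8\kappa)\langle v,r\rangle<0.\qquad∎$$

### C.3 Proof of Theorem 3

We adapt the argument of [9, Theorem 1] to stale averages. Put $\theta=\eta\mu=1/(8\kappa)$. In both cases Theorem 1 gives $\gamma=\gamma(\Psi)\le1/(64\kappa)=\theta/8$.

**Step 1: one activation.** Write $x=x^t$. The first encoding satisfies
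$$\|w-y\|^2\ge\|w_0-y\|^2-2\langle y-w_0,w-w_0\rangle\ge(1-\theta/4)\|w_0-y\|^2.$$
Smoothness and strong convexity give
$$F(x)-F(y)\le\langle\nabla F(w_0),x-y\rangle+\tfrac L2\|x-w_0\|^2-\tfrac\mu2\|w_0-y\|^2.$$
Since $\eta\nabla f_i(w_0)=w_0-w_1$ and $x=\Psi(w_1)$,
$$2\eta\langle\nabla f_i(w_0),x-y\rangle\le\|w_0-y\|^2-\|x-w_0\|^2-(1-2\gamma)\|x-y\|^2.$$
Replacing $\nabla f_i$ by $\nabla F$ costs at most $2\eta\zeta\|x-y\|\le\frac\theta4\|x-y\|^2+4\eta\zeta^2/\mu$.

Put $D_t=F(x^t)-F(y)-2\zeta^2/\mu$ and $\rho=1-\theta/4$. Combining these bounds and using $\eta L\le1$,
$$2\eta D_t+(1-\tfrac\theta2)\|x^t-y\|^2\le\frac{1-\theta}{1-\theta/4}\|w-y\|^2\le(1-\tfrac\theta2)\,\rho\,\|w-y\|^2.$$

**Step 2: induction.** If $D_t<0$ for some $t\le T$, the first claim holds. Otherwise we show by induction that $\|x^t-y\|^2\le\rho^{t/\tau}R^2$. Convexity and Assumption 3 give $\|w-y\|^2\le\rho^{(t-\tau)/\tau}R^2$ at activation $t$, and Step 1 completes the induction.

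Step 1 at $t=T$ then yields $D_T\le4LR^2\rho^{T/\tau}$. Since $\rho\le\exp(-1/(32\kappa))$, the first claim follows. If $\zeta=0$ and $y$ is the global minimizer, then $D_t\ge0$ always, and the induction proves the second. ∎

### C.4 Proof of Proposition 4

Take $x,\beta,o,r$ from Lemma 5. For $0\le t\le1$, Lloyd iterations on $x+tr$ started from the table of $x$ return $x$. Indeed, each coordinate is nearest to its own centroid, and the cluster means are unchanged.

**(a)** With $s=s'=1$, Step 2 of C.2 gives $w_E=x+\varphi(L)r$, which is encoded as $x$. The vectors $x,r,v$ vanish on $C_0$, and $H$ preserves this property. So the mask has no effect.

**(b)** Let $F$ have minimum $0$ at $x+\kappa r$ and Hessian $\mu I+(L-\mu)\beta\beta^\top/\|\beta\|^2$. With anchor $x$, a local step maps $x+br$ to $x+b'r$, where for $b\ge0$
$$0\le b'=(1-\eta\mu-2\eta\lambda)b+\eta L\le b+\eta L.\tag{10}$$
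Aggregation with messages equal to $x$ multiplies $b$ by the client's own weight. By induction, $0\le b\le1$, and all messages and anchors equal $x$, under either $P_K$ or Lloyd iterations.

Every model and message thus has loss at least $\frac\mu2(\kappa-1)^2\|r\|^2$. The point $\beta+\kappa r\in\mathcal Q_k$ has loss $\frac\mu2\|o\|^2\le\frac\mu2A^2\|r\|^2$. The claim follows from $\kappa-1>7A$. ∎
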